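\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Hel}{Hel}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title[The Hurst parameter from noisy images]{Optimal estimation of the Hurst parameter from noisy images: a phase transition at $H=1/d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A particle follows a fractional Brownian motion in $\R^d$ with Hurst parameter $H\in[H_-,H_+]$. The data are a film of duration $T$, on which the particle appears as a spot of known shape in additive Gaussian space-time white noise of known intensity $\tau$. We prove that $H$ can be estimated consistently at every fixed noise level if and only if $dH_+\le1$. When $H_+<\min(1/d,3/4)$ and $1\le\tau\le T^a$ with $a<(1-dH_+)/2$, the minimax rate is $T^{-1/2}\tau^{1/(1-dH)}$. When $H_+<3/4$ and $\tau$ is below a constant, it is $T^{-1/2}\tau^{1/(1+2H)}$ in every dimension. The latter contains the rate $n^{-1/(4H+2)}$ found by Gloter and Hoffmann and by Szymanski for noisy positions. The estimators combine pre-averaging in space with a multiscale tracker. The lower bound in strong noise comes from the regularity in $H$ of the partition function of a fractional directed polymer.
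\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting}

Let $X=\sigma W^H$, where $W^H$ has $d\ge1$ independent coordinates, each a standard fractional Brownian motion with Hurst index $H$ started at $0$. The statistical theory of this process under noise starts from measurements of the form ``position plus error''. In the study of anomalous diffusion, where $H$ is routinely estimated \cite{andi}, such positions are themselves extracted from images. If the particle is too faint to be found on an image, no position is available.

We therefore put the additive noise on the images. We observe
\begin{equation}\label{eq:model}
Y(dt,dx)=\psi(x-X_t)\,dt\,dx+\tau B(dt,dx),\qquad 0\le t\le T,\quad x\in\R^d,
\end{equation}
where $B$ is a Gaussian white noise independent of $X$. The spot $\psi$ is an even probability density of class $C^1$ supported in $[-1,1]^d$. Both $\psi$ and $\tau$ are known. The parameter
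\[
\theta=(H,\sigma)\in\Theta=[H_-,H_+]\times[\sigma_-,\sigma_+]\subset(0,1)\times(0,\infty)
\]
is unknown, and $\Theta$ has non-empty interior. The duration $T=T_n\ge1$ and the noise level $\tau=\tau_n$ may depend on an index $n\to\infty$. We want to estimate $H$.

\subsection{Main results and organization of the paper}

With noisy positions, noise of fixed size slows down the estimation of $H$ but never prevents it. With noisy images there are three regimes.

In Section \ref{sec:weak} the noise is weak: $\tau$ is below a small constant. For $H_+<3/4$ and any $d$, we construct an estimator with rate
\begin{equation}\label{eq:weakrate}
v_n(H)=T^{-1/2}\,\tau^{1/(1+2H)}
\end{equation}
(Theorem \ref{thm:weak}). The choice $T=1$, $\tau=n^{-1/2}$ is the white noise counterpart of $n$ images with unit noise, and gives the familiar $n^{-1/(4H+2)}$.

In Section \ref{sec:strong} the noise is strong, and the outcome depends on the sign of $1-dH$. If $dH_+>1$, then above a finite noise level no estimator is consistent, however long the film. If $dH_+\le1$, consistent estimation is possible at every fixed noise level (Theorem \ref{thm:transition}). In the plane, the frontier is thus exactly the one between subdiffusion and superdiffusion. For $H_+<\min(1/d,3/4)$ and $1\le\tau\le T^a$ with $a<(1-dH_+)/2$, we construct an estimator with rate
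\begin{equation}\label{eq:strongrate}
v_n(H)=T^{-1/2}\,\tau^{1/(1-dH)}
\end{equation}
(Theorem \ref{thm:strong}). The bound on $a$ cannot be increased. No logarithm is lost, although the particle has to be searched for in a region that grows with $T$.

Theorem \ref{thm:lower} shows that both rates are minimax. The proofs occupy Sections \ref{sec:proofweak} to \ref{sec:prooflower}.

Both rates equal $(T/\ell)^{-1/2}$, where $\ell$ is the time needed to notice that the particle has moved. Informally, a displacement $\ell^H$ smaller than the spot is seen with squared signal-to-noise ratio $\tau^{-2}\ell\cdot\ell^{2H}$. If the displacement is larger, the light is spread over a volume $\ell^{dH}$ and the ratio becomes $\tau^{-2}\ell\cdot\ell^{-dH}$. Setting these equal to $1$ gives \eqref{eq:weakrate} and \eqref{eq:strongrate}. When $dH>1$ the second ratio decreases with $\ell$.

We obtain rates, not limit laws. The condition $H_+<3/4$ is used only in Theorems \ref{thm:weak} and \ref{thm:strong}, and in the latter it is automatic when $d\ge2$. We do not determine the rate in strong noise at $dH=1$, nor the value of the critical noise level when $dH>1$.

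\subsection{Relation to other works}

For noisy positions, the minimax rate $n^{-1/(4H+2)}$ is due to Gloter and Hoffmann \cite{GH} when $H>1/2$. Szymanski \cite{S} treated the rough case, and that paper is our starting point. Local asymptotic normality is known for Gaussian noise \cite{ST,CK} and, in a stationary model, for log-chi-square noise \cite{ZX}. The same rate $n^{-1/(4H+2)}$ governs rough volatility \cite{CHLRS}. From \cite{S} we take the plan of the upper bound: solve the problem when the signal dominates the noise, and reduce to that case by a pre-averaging tuned with a discretised pilot estimator. From \cite{GH} we take the choice of two hypotheses that agree at the critical scale, and the separate treatment of coarse and fine scales. Their coupling of the fine scales gives \eqref{eq:weakrate}. It does not give \eqref{eq:strongrate}, for which the fine scales have to be integrated out.

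The likelihood of \eqref{eq:model} is the partition function of a directed polymer. Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ} and Chatterjee and Zeitouni \cite{CZ} found thresholds for detecting a path in a noisy graph. Kim and Lamacraft \cite{KL} and McCulloch and Nahum \cite{MN} study, with the methods of statistical physics, the recovery of a diffusing target from noisy images. These works concern the presence or the location of a path. We are not aware of an earlier minimax rate for a parameter of its law in this setting.

Several of our tools come from the theory of polymers. Proposition \ref{prop:invisible} is the classical second moment argument \cite{Bo}, combined with local nondeterminism \cite{Pi}. Tests on the total mass of large boxes are close to the coarse graining of Lacoin \cite{La}. The chaos expansion in Lemma \ref{lem:tent} is that of the intermediate disorder regime \cite{AKQ,CSZ}, whose time scale for $d=1$, $H=1/2$ is our $\ell=\tau^4$. Finally, the energy of differences of images is the statistic of differential dynamic microscopy \cite{CT}, and we remove its bias by indirect inference \cite{GMR}.

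\section{Weak noise}\label{sec:weak}

\subsection{Construction of the model}\label{subsec:model}

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the $L^2$ norm. The constants $c,C>0$ depend only on $d,\psi,\Theta$ and on the quantities fixed in each statement. We use $\TV\le\Hel\le\KL^{1/2}$, where $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\KL$ is the Kullback--Leibler divergence.

A \emph{film} with spot $g$, path $X$, noise $\tau$ and duration $T$ is the family of variables
\[
Y(\varphi)=\iint\varphi(t,x)g(x-X_t)\,dt\,dx+\tau B(\varphi),\qquad\varphi\in L^2([0,T]\times\R^d).
\]
For a set $A$ we put $Y(A)=Y(\one_A)$. Let $\PP_\theta$ be the law of \eqref{eq:model} and $\QQ$ that of the noise $\tau B$ alone. Estimators may use independent auxiliary randomness. This allows three operations.

\emph{Rescaling.} For $\delta,\rho>0$, the map $\varphi\mapsto\delta^{-1}Y(\varphi(\cdot/\delta,\cdot/\rho))$ is a film with spot $\rho^dg(\rho\,\cdot)$ and path $X_{\delta t}/\rho$. If $X=\sigma W^H$, the new path has the law of $\nu W^H$, and the new amplitude, noise and duration are
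\begin{equation}\label{eq:rescale}
\nu=\sigma\delta^H/\rho,\qquad \eps=\tau(\rho^d/\delta)^{1/2},\qquad N=T/\delta .
\end{equation}

\emph{Blurring.} Convolve the film with $\psi$ in space. Since $|\widehat\psi|\le1$, an independent Gaussian field can be added to make the noise white again at its former level. The spot becomes $g*\psi$.

\emph{Splitting.} Let $B^0,B^1,B^2$ be new independent white noises with average $\bar B$. The three films $Y^e=Y+\sqrt3\,\tau(B^e-\bar B)$ have the same path and independent noises of level $\sqrt3\,\tau$.

Let $\mathcal G$ consist of $\psi$ and of the spots $\psi*(\rho^d\psi(\rho\,\cdot))$, $\rho\ge1$. These are even probability densities supported in $[-2,2]^d$, with uniformly bounded gradients. If $P_f$ is the law of a film with spot $g\in\mathcal G$ and deterministic path $f$, then
\begin{equation}\label{eq:KL}
\KL(P_f,P_{f'})=\frac1{2\tau^2}\int_0^T\|g(\cdot-f_t)-g(\cdot-f'_t)\|^2dt\le\frac C{\tau^2}\int_0^T|f_t-f'_t|^2dt .
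\end{equation}

We say that $\widehat H_n$ \emph{attains the rate} $v_n(H)$ if
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta}\PP_\theta\big(|\widehat H_n-H|>Kv_n(H)\big)=0 .
\]

\subsection{Construction of the estimator}\label{subsec:core}

Fix $\gamma\in(0,1)$. We first consider a film with known spot $g\in\mathcal G$, path $X=\nu W^H$, small noise $\eps$ and duration $N$, where
\begin{equation}\label{eq:range}
H\in[H_-,H_+],\qquad\eps\le\nu\le\eps^\gamma,\qquad N\ge4\eps^{-\gamma}.
\end{equation}
The unknown parameter $\vartheta=(H,\log\nu)$ ranges over a rectangle. Split the film into $Y^0,Y^1,Y^2$.

The copy $Y^0$ serves to decide where to look. Put $m=\lfloor\eps^{-\gamma}\rfloor$ and $L_j=2^jm$, and let $J\ge0$ be the largest integer with $L_J\le N/2$. A \emph{skeleton} of level $j$ is a sequence $z=(z_0,\dots,z_{q-1})$ in $\Z^d$, with $q=2^j$, such that
\[
|z_0|+\sum_{l=1}^{q-1}|z_l-z_{l-1}|\le7q .
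\]
For an integer $0\le k<N'=\lfloor N/2\rfloor$ and $x\in\R^d$, its \emph{tube} is
\[
\mathcal T(k,x,z)=\bigcup_{l=0}^{q-1}\,[k+lm,k+(l+1)m)\times\big(x+z_l+[-4,4]^d\big).
\]
Let $o_{k,j}(x)=1$ if $Y^0(\mathcal T(k,x,z))>L_j/4$ for some skeleton $z$ of level $j$, and $o_{k,j}(x)=0$ otherwise. The \emph{tracker} $w_k(x)=\prod_{j=0}^Jo_{k,j}(x)$ keeps the points that pass the test at every level.

The other two copies measure the motion. Let $a_1=\one_{[1,2]}-\one_{[0,1]}$ and $a_2(t)=\frac12a_1(t/2)$. For $i,e\in\{1,2\}$ set
\[
A^e_{k,i}(x)=\iint a_i(t-k)g(y-x)\,Y^e(dt,dy),
\]
\[
F_{k,i}=\int_{|x|\le N}w_k(x)A^1_{k,i}(x)A^2_{k,i}(x)\,dx,\qquad\bar F_i=\frac1{N'}\sum_{k<N'}F_{k,i}.
\]
With $\bar g=g*g$, the signal in $A^e_{k,i}$ is $S_{k,i}(x)=\int a_i(t-k)\bar g(x-X_t)\,dt$. Define
\[
\Phi_{k,i}=\int_{\R^d}w_k(x)S_{k,i}(x)^2dx,\qquad M_i(\vartheta)=\log\E_\vartheta\Phi_{0,i}.
\]
The functions $M_i$ have no closed form, but they are determined by the model. Let $\widehat\vartheta=(\widehat H,\log\widehat\nu)$ minimise $\max_i|\log\bar F_i-M_i(\vartheta)|$ over the rectangle. If some $\bar F_i\le0$, choose $\widehat\vartheta$ arbitrarily.

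\begin{proposition}\label{prop:core}
Let $H_+<3/4$ and $\gamma\in(0,1)$. There are $\eps_0>0$ and $C$ such that, for $g\in\mathcal G$, $\eps\le\eps_0$ and under \eqref{eq:range},
\[
\PP_\vartheta(|\widehat H-H|>u)\le\frac C{Nu^2}\qquad\text{for all }u>0 .
\]
\end{proposition}

We apply this twice to \eqref{eq:model}, with $\gamma=H_-/2$ and $\rho=1$. First rescale with $\delta=\tau^{1/2}$, and round the resulting estimator to a point $h$ of a regular grid of $[H_-,H_+]$ with mesh $1/|\log\tau|$. Then rescale with $\delta=K_0\tau^{2/(2h+1)}$, where $K_0=\max(1,e^8\sigma_-^{-2})$, and call the result $\widehat H^{\mathrm{w}}_n$.

\begin{theorem}\label{thm:weak}
Let $d\ge1$ and $H_+<3/4$. There is $\tau_0\in(0,1)$ such that, if $\tau_n\le\tau_0$, $T_n\ge1$ and $T_n/\tau_n\to\infty$, then $\widehat H^{\mathrm w}_n$ attains the rate $T_n^{-1/2}\tau_n^{1/(1+2H)}$.
\end{theorem}

\section{Strong noise}\label{sec:strong}

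\subsection{The critical index}

We begin with a bound showing when the particle is invisible.

\begin{proposition}\label{prop:invisible}
For all $\theta\in\Theta$ and $T,\tau>0$,
\[
\TV(\PP_\theta,\QQ)^2\le\frac C{\tau^2}\int_0^T\min(1,t^{-dH})\,dt .
\]
\end{proposition}

In the other direction, we measure how far the light spreads in a long exposure. Let $K=\lfloor\log T\rfloor$ and $\Delta=T/K$. For $0\le k<K$, let $\rho_k$ be the smallest $\rho\in\{1,2,4,\dots\}\cap[1,T]$ such that
\[
Y\big([k\Delta,(k+1)\Delta]\times(z+[-\rho,\rho]^d)\big)\ge\Delta/2\quad\text{for some }z\in\Z^d,\ |z|\le T,
\]
with $\rho_k=T$ if there is none. Set $\widetilde H_n=\log(\operatorname{median}_k\rho_k)/\log\Delta$.

\begin{proposition}\label{prop:pilot}
There is a constant $C_0$ with the following property. Let $0<h_*<1/d$, $T_n\to\infty$ and $\tau_n\le T_n^a$ with $a<(1-dh_*)/2$. Then, with probability tending to one uniformly on $\Theta$,
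\[
|\min(\widetilde H_n,h_*)-\min(H,h_*)|\le C_0/\log T_n .
\]
\end{proposition}

\begin{theorem}\label{thm:transition}
Let $\tau$ be fixed and $T_n\to\infty$.
\begin{enumerate}
\item[(i)] If $dH_+\le1$, then for every $\tau>0$ the estimator $\min(\widetilde H_n,1/d)$ is consistent, uniformly on $\Theta$.
\item[(ii)] If $dH_+>1$, there is $\tau_1<\infty$ such that for $\tau\ge\tau_1$ no estimator of $H$ is consistent at every point of $\Theta$.
\end{enumerate}
\end{theorem}

The statistician can always add noise. So when $1/d<H_+<3/4$, Theorems \ref{thm:weak} and \ref{thm:transition} give a critical level in $(0,\infty)$, below which $H$ can be estimated consistently and above which it cannot.

\subsection{Construction of the estimator}

By \eqref{eq:rescale}, a rescaling with $\rho$ proportional to $\delta^H$ preserves the amplitude and multiplies the noise by a constant times $\delta^{-(1-dH)/2}$. When $dH<1$, it therefore turns strong noise into weak noise. The spot becomes very narrow, and blurring restores its width.

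Round $\widetilde H_n$ to the nearest point $h$ of a regular grid of $[H_-,H_+]$ with mesh $1/\log T$. For a small constant $\eps_1$, put
\begin{equation}\label{eq:tuning}
\delta=\big(\tau^2\eps_1^{-2-3d/4}\big)^{1/(1-dh)},\qquad\rho=\eps_1^{-3/4}\delta^h .
\end{equation}
Rescale with $(\delta,\rho)$, blur, and apply the estimator of Proposition \ref{prop:core} with $\gamma=1/2$. Call the result $\widehat H_n^{\mathrm s}$.

\begin{theorem}\label{thm:strong}
Let $H_+<\min(1/d,3/4)$. Suppose that $T_n\to\infty$, $\inf_n\tau_n>0$ and $\tau_n\le T_n^a$ for some $a<(1-dH_+)/2$. If $\eps_1$ is small enough, $\widehat H_n^{\mathrm s}$ attains the rate $T_n^{-1/2}\tau_n^{1/(1-dH)}$.
\end{theorem}

If instead $\tau_n\ge T_n^a$ with $a>(1-dH_+)/2$, Proposition \ref{prop:invisible} gives $\TV(\PP_\theta,\QQ)\to0$ for all $H$ near $H_+$, and no estimator is consistent.

\subsection{Optimality}

The lower bounds hold locally and do not require $H<3/4$.

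\begin{theorem}\label{thm:lower}
Let $\theta_0=(H_0,\sigma_0)$ be an interior point of $\Theta$. Consider one of the following cases.
\begin{enumerate}
\item[(a)] $\tau_n\le1$, $T_n\ge1$, $T_n/\tau_n\to\infty$, and $v_n$ is given by \eqref{eq:weakrate}.
\item[(b)] $dH_0<1$, $T_n\to\infty$, $\inf_n\tau_n>0$, $\tau_n\le T_n^a$ with $a<(1-dH_0)/2$, and $v_n$ is given by \eqref{eq:strongrate}.
\end{enumerate}
Then there are $c>0$ and $\theta_n\to\theta_0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widehat H}\ \max_{\theta\in\{\theta_0,\theta_n\}}\PP_\theta\big(|\widehat H-H|\ge c\,v_n(H)\big)\ge\frac14,
\]
where the infimum is over all estimators, randomised or not.
\end{theorem}

Finitely many pixelated frames are a function of $Y$, so Theorem \ref{thm:transition}(ii) and Theorem \ref{thm:lower} apply to such data as well.

\section{Proof of Theorem \ref{thm:weak}}\label{sec:proofweak}

\subsection{Outline of the proof}

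Most of the work is in Proposition \ref{prop:core}. We show that the tracker keeps a set of bounded expected volume, so that the empty part of the image adds only a bounded amount of noise. The price is that it misses the particle a small fraction of the time, and this fraction does not vanish as $N\to\infty$. The resulting bias is included in $M_i$. We prove that it has a small Lipschitz constant in $\vartheta$, so that $(M_1,M_2)$ can still be inverted.

In Sections \ref{subsec:tracker} to \ref{subsec:var} we assume $H_+<3/4$, \eqref{eq:range} and that $\eps$ is small. In particular $m\ge4$ and $\nu\le1/m$.

\subsection{Preliminary: fractional Brownian motion}

Fix a non-zero smooth function $\chi$ supported in $[-1,1]$. For $(b,r)\in\mathbb H=\R\times(0,\infty)$, let
\[
k_{b,r}(t)=\chi\Big(\frac{t-b}r\Big)-\chi\Big(\frac{-b}r\Big).
\]
Then
\begin{equation}\label{eq:kernel}
\int k_{b,r}(t)^2db\le C\min(r,t^2/r).
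\end{equation}
Let $\mathcal W$ be an $\R^d$-valued white noise on $\mathbb H$. For a suitable smooth function $c_\chi>0$, the process
\begin{equation}\label{eq:rep}
W^H_t=c_\chi(H)^{-1}\int_{\mathbb H}k_{b,r}(t)\,r^{H-1}\,\mathcal W(db,dr)
\end{equation}
is a standard fractional Brownian motion, because it is Gaussian and $H$-self-similar with stationary increments. Differentiating the integrand in $H$ and using \eqref{eq:kernel}, we get
\begin{equation}\label{eq:coupling}
\E|W^H_t-W^{H'}_t|^2\le C(1+t^2)|H-H'|^2 .
\end{equation}

For a step function $\varphi$, let $\|\varphi\|_H^2=c_H\int|\widehat\varphi(\lambda)|^2|\lambda|^{1-2H}d\lambda$ be the variance of its integral against one coordinate of $W^H$. For a smooth compactly supported $f$, the Plancherel and Cauchy--Schwarz formulas give
\begin{equation}\label{eq:dual}
\Big|\int\varphi f\Big|^2\le C\|\varphi\|_H^2\int|\widehat f(\lambda)|^2|\lambda|^{2H-1}d\lambda .
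\end{equation}
We fix a smooth function $\zeta$ supported in $[-1,2]$ and equal to $1$ on $[0,1]$. The first part of the next lemma is a uniform version of an estimate of Norros and Saksman \cite{NS}.

\begin{lemma}\label{lem:cov}
The correlation between a linear functional of the increments of $W^H$ on $[0,L]$ and one of the increments on $[s,s+L]$ is at most $C(1+s/L)^{2H-2}$ in absolute value. If $\Lambda$ is an even functional and $\Lambda_s=\Lambda((W^H_{s+t}-W^H_s)_{0\le t\le L})$ is square integrable, then
\[
|\Cov(\Lambda_0,\Lambda_s)|\le C(1+s/L)^{4H-4}\,\E\Lambda_0^2 .
\]
\end{lemma}

\begin{proof}
We may assume $L=1$ and $s\ge4$, and $d=1$ for the first claim. If $\varphi,\varphi'$ are step functions supported in the two intervals, the covariance of their integrals is
\[
H(2H-1)\iint\varphi(t)\varphi'(t')\,\zeta(t)\zeta(t'-s)|t'-t|^{2H-2}dt\,dt' .
\]
By \eqref{eq:dual}, $|\int\varphi f|\le C\|\varphi\|_H\|f\|_{C^2}$ when $f$ is supported in an interval of length $3$. Applying this in each variable bounds the covariance by $Cs^{2H-2}\|\varphi\|_H\|\varphi'\|_H$.

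If the projection from one Gaussian space to another has norm $\alpha$, the corresponding conditional expectation has norm at most $\alpha^p$ on the $p$-th chaos \cite[Chapter 4]{Ja}. An even functional has no component in the first chaos, which gives the second claim.
\end{proof}

\subsection{Properties of the tracker}\label{subsec:tracker}

We omit the index $i$ when it plays no role. Write
\begin{equation}\label{eq:decomp}
\Phi_k=\|S_k\|^2-\sum_{j=0}^JD_{k,j},\qquad D_{k,j}=\int(1-o_{k,j}(x))\prod_{j'<j}o_{k,j'}(x)\,S_k(x)^2dx .
\end{equation}

\begin{lemma}\label{lem:tracker}
We have $\E D_{k,j}+\E D_{k,j}^2\le Ce^{-c\sqrt{L_j}}$ and $\E\int_{|x|\le N}w_k(x)\,dx\le C$.
\end{lemma}

\begin{proof}
Let $q=2^j$ and $\omega_l=\sup_{0\le t\le m}|X_{k+lm+t}-X_{k+lm}|$. Consider the event $\Omega_j=\{\sum_{l<q}\omega_l\le q/2\}$. The sum $\sum_l\omega_l$ is the supremum of the Gaussian variables $\sum_l e_l\cdot(X_{k+lm+t_l}-X_{k+lm})$, where $t_l\in[0,m]$ and the $e_l$ are signed basis vectors. Its expectation is at most $Cq\nu m^H\le Cqm^{-1/4}\le q/4$. By Lemma \ref{lem:cov}, each of these variables has variance at most
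\[
C\nu^2m^{2H}\sum_{l,l'<q}(1+|l-l'|)^{2H-2}\le Cm^{-1/2}q^{3/2}.
\]
Gaussian concentration for suprema yields $\PP(\Omega_j^c)\le e^{-c\sqrt{L_j}}$.

The noise in a tube of level $j$ is centred Gaussian with variance $3\cdot8^d\eps^2L_j$. The number of skeletons is at most $e^{7q}(\sum_{z\in\Z^d}e^{-|z|})^q\le C^q$. So for each $x$, outside an event of probability at most $2C^qe^{-cL_j/\eps^2}\le e^{-L_j}$, the noise in every tube $\mathcal T(k,x,z)$ of level $j$ is smaller than $L_j/4$ in absolute value.

Suppose that $\Omega_j$ holds and $S_k(x)\ne0$. Since $a_i$ is supported in $[0,4]$ and $\bar g$ in $[-4,4]^d$, we have $|x-X_k|\le4+q/2$. Let $z_l$ be a lattice point nearest to $X_{k+lm}-x$. Then $|z_0|\le(9+q)/2$ and $|z_l-z_{l-1}|\le\omega_{l-1}+1$, so $z$ is a skeleton. At least $q/2$ indices satisfy $\omega_l\le1$, and during these blocks the whole spot lies in the tube. The signal in the tube is thus at least $L_j/2$, and $\PP(o_{k,j}(x)=0\mid X)\le e^{-L_j}$. Since $0\le D_{k,j}\le\|S_k\|^2\le C$, the first claim follows.

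Suppose next that $\Omega_j$ holds and $|x-X_k|>14q$. Every tube stays within $7q+4$ of $x$, and the spot stays within $q/2+2$ of $X_k$. The tubes then contain no signal, and $\PP(w_k(x)=1\mid X)\le e^{-L_j}$. We use level $j<J$ when $14\cdot2^j<|x-X_k|\le14\cdot2^{j+1}$, and level $J$ beyond. This gives
\[
\E\int_{|x|\le N}w_k(x)\,dx\le C+C\sum_{j<J}2^{jd}e^{-c\sqrt{L_j}}+CN^de^{-c\sqrt{L_J}},
\]
which is bounded because $L_J>N/4$.
\end{proof}

\subsection{Behaviour of the moment functions}

\begin{lemma}\label{lem:bias}
We have $c\nu^2\le\E_\vartheta\Phi_{0,i}\le C\nu^2$. The functions $M_i$ are continuous, and
\[
\max_i|M_i(\vartheta)-M_i(\vartheta')|\ge c|\vartheta-\vartheta'| .
\]
\end{lemma}

\begin{proof}
The function $R=\bar g*\bar g$ has uniformly bounded derivatives up to order four. For a standard Gaussian vector $G$, the heat equation shows that $\phi(v)=\E R(\sqrt v\,G)$ has a bounded second derivative on $[0,\infty)$ and that $\phi'(0)=-\|\nabla\bar g\|^2/2$. By the Poincar\'e inequality, $\|\nabla\bar g\|\ge c$. Since $\int a_i=0$,
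\[
\E\|S_{0,i}\|^2=\iint a_i(s)a_i(t)\,\phi(\nu^2|t-s|^{2H})\,ds\,dt=\nu^2\kappa(H)\,i^{2H}+O(\nu^4).
\]
Here $\kappa(H)$ is $\|\nabla\bar g\|^2$ times the variance of a coordinate of $\int a_1(t)W^H_tdt$, so $\log\kappa$ is uniformly bounded and Lipschitz. The gradient in $\vartheta$ of the remainder is also $O(\nu^4)$.

We turn to $\mu_j(\vartheta)=\E_\vartheta D_{0,j}$. For a path $f$, let $S^f$ be the corresponding value of $S_0$. Let $p^f(x)$ be the probability, given $X=f$, that $j$ is the first level with $o_{0,j}(x)=0$. Then
\[
\E[D_{0,j}\mid X=f]=\Lambda_j(f),\qquad\text{where }\Lambda_j(f)=\big\|\sqrt{p^f}\,S^f\big\|^2 .
\]
The event defining $p^f(x)$ depends only on the restriction of $Y^0$ to $[0,L_j]$. So $|\sqrt{p^f(x)}-\sqrt{p^{f'}(x)}|$ is at most the Hellinger distance between the two laws of this restriction, which is bounded by \eqref{eq:KL}. Moreover $\|S^f\|\le C$ and $\|S^f-S^{f'}\|\le C\|f-f'\|_{L^2[0,4]}$. Hence
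\[
\big|\sqrt{\Lambda_j(f)}-\sqrt{\Lambda_j(f')}\big|\le C\eps^{-1}\|f-f'\|_{L^2[0,L_j]} .
\]
Couple the paths with parameters $\vartheta$ and $\vartheta'$ by \eqref{eq:rep}. The Cauchy--Schwarz inequality and \eqref{eq:coupling} give
\[
|\mu_j(\vartheta)-\mu_j(\vartheta')|\le C\eps^{-1}L_j^{3/2}\big(\sqrt{\mu_j(\vartheta)}+\sqrt{\mu_j(\vartheta')}\big)|\vartheta-\vartheta'| .
\]
By Lemma \ref{lem:tracker}, both the supremum and the Lipschitz constant of $\sum_j\mu_j$ are at most $C\eps^{-1}e^{-c\sqrt m}$. Since $\eps\le\nu\le\eps^\gamma$, we conclude that
\[
M_i(\vartheta)=2\log\nu+\log\kappa(H)+2H\log i+r_i(\vartheta),
\]
where the supremum and the Lipschitz constant of $r_i$ are at most $C(\eps^{2\gamma}+\eps^{-3}e^{-c\sqrt m})$. This tends to $0$ with $\eps$. Without the $r_i$, the difference $M_2-M_1$ determines $H$ and then $M_1$ determines $\log\nu$, both in a Lipschitz way. The lower bound therefore persists for small $\eps$.
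\end{proof}

\subsection{Proof of Proposition \ref{prop:core}}\label{subsec:var}

Let $\mathcal F=\sigma(X,Y^0)$. Given $\mathcal F$, the fields $A^1_k-S_k$ and $A^2_k-S_k$ are independent and centred Gaussian, with covariance $3\eps^2\|a_i\|^2\bar g(x-y)$. Expanding their product,
\[
\Var(F_k\mid\mathcal F)\le C\eps^2\|S_k\|^2+C\eps^4\int_{|x|\le N}w_k(x)\,dx .
\]
The variables $F_k$ and $F_{k'}$ are conditionally independent when $|k-k'|\ge4$. Since $\int a_i=0$, we have $\|S_k\|\le C\sup_{t\le4}|X_{k+t}-X_k|$, and so $\E\|S_k\|^4\le C\nu^4$. With Lemma \ref{lem:tracker} and $\eps\le\nu$, we get
\begin{equation}\label{eq:var1}
\E\Big(\sum_{k<N'}\big(F_k-\E[F_k\mid\mathcal F]\big)\Big)^2\le CN\nu^4 .
\end{equation}
Moreover $\E[F_k\mid\mathcal F]=\Phi_k$ for all $k$, unless $\sup_{t\le N}|X_t|>N-4$. This has probability at most $CN^{4H-4}\le C/N$.

The tracker commutes with translations of space and with the reflection $x\mapsto-x$, and $g$ is even. Therefore $\|S_k\|^2$ and $\E[D_{k,j}\mid X]$ are even functionals of the increments of $X$ on $[k,k+4]$ and $[k,k+L_j]$ respectively, and these functionals do not depend on $k$. In particular $\E\Phi_k=\E\Phi_0$. For $|k-k'|\ge L_j$, the variables $D_{k,j}$ and $D_{k',j}$ are independent given $X$. Since $4H_+-4<-1$, Lemmas \ref{lem:cov} and \ref{lem:tracker} give
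\[
\Var\Big(\sum_k\|S_k\|^2\Big)\le CN\nu^4,\qquad\Var\Big(\sum_kD_{k,j}\Big)\le CNL_je^{-c\sqrt{L_j}} .
\]
We sum the standard deviations in \eqref{eq:decomp} and use $e^{-c\sqrt m}\le C\eps^2\le C\nu^2$. This gives $\Var(\sum_k\Phi_k)\le CN\nu^4$. Together with \eqref{eq:var1}, Lemma \ref{lem:bias} and Chebyshev's inequality, it yields
\[
\PP_\vartheta\big(|\bar F_ie^{-M_i(\vartheta)}-1|>u\big)\le\frac C{Nu^2},\qquad0<u\le1 .
\]
Finally, by Lemma \ref{lem:bias} and the definition of $\widehat\vartheta$, we have $|\widehat\vartheta-\vartheta|\le C\max_i|\log\bar F_i-M_i(\vartheta)|$ when both $\bar F_i$ are positive. Since $|\widehat H-H|\le1$, the proposition follows. \qed

\subsection{Completion of the proof}

In the first step, $\eps=\tau^{3/4}$, $\nu=\sigma\tau^{H/2}$ and $N=T\tau^{-1/2}$. As $\gamma=H_-/2$, conditions \eqref{eq:range} and $\eps\le\eps_0$ hold on $\Theta$ if $\tau_0$ is small. Hence
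\[
\PP_\theta\big(|h-H|>2/|\log\tau|\big)\le C\,T^{-1}\tau^{1/2}\log^2\tau\le C(\tau/T)^{1/4}\to0 .
\]
There are at most five grid points $h$ with $|h-H|\le2/|\log\tau|$. For each of them, the second step has
\[
\eps=K_0^{-1/2}\tau^{2h/(2h+1)},\qquad\frac\nu\eps=\sigma K_0^{H+1/2}\tau^{2(H-h)/(2h+1)}\in[1,C],
\]
and $N\ge cT\tau^{-2/(2H+1)}=c\,v_n(H)^{-2}$. Again the hypotheses of Proposition \ref{prop:core} hold if $\tau_0$ is small. We apply it to each of these deterministic values of $h$ and take a union bound. \qed

\section{Proofs of Theorems \ref{thm:transition} and \ref{thm:strong}}

\subsection{Proof of Proposition \ref{prop:invisible}}

Let $X'$ be an independent copy of $X$, and put $V=X-X'$ and $\bar\psi=\psi*\psi$. By the Cameron--Martin formula,
\begin{align*}
\E_\QQ\Big(\frac{d\PP_\theta}{d\QQ}\Big)^2&=\E\exp\Big(\tau^{-2}\int_0^T\bar\psi(V_t)\,dt\Big)\\
&=\sum_{p\ge0}\tau^{-2p}\int_{0<t_1<\dots<t_p<T}\E\prod_{i=1}^p\bar\psi(V_{t_i})\,dt .
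\end{align*}
Write $V$ in its Mandelbrot--Van Ness moving average form. Given the driving noise up to time $s$, the vector $V_t$ is Gaussian, with independent coordinates of variance at least $c(t-s)^{2H}$. Since $\bar\psi$ is a bounded probability density, the conditional expectation of $\bar\psi(V_t)$ is at most $C\min(1,(t-s)^{-dH})$. By successive conditioning, the $p$-th term is at most $y^p$, where $y=C\tau^{-2}\int_0^T\min(1,t^{-dH})dt$. If $y\le1/2$, the chi-square divergence is at most $2y$, and it dominates $\TV^2$. If $y>1/2$, the bound $\TV^2\le2y$ is trivial. \qed

\subsection{Proof of Proposition \ref{prop:pilot}}

Let $A\ge1$. Call the block $I=[k\Delta,(k+1)\Delta]$ \emph{good} if
\[
\sup_{s,t\in I}|X_t-X_s|\le A\Delta^H\quad\text{and}\quad\frac1{\Delta^2}\iint_{I^2}\one_{\{|X_t-X_s|\le4\Delta^H/A\}}ds\,dt<\frac1{16}.
\]
By self-similarity and Markov's inequality, a block fails to be good with probability at most $C/A$. Fix $A$ so that this is at most $1/4$. Being good is an even functional of the increments. By Lemma \ref{lem:cov}, the proportion of good blocks has variance tending to $0$, so more than half of the blocks are good with probability tending to one.

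For a box with $\rho\le\Delta^{h_*}\log T$, the noise has standard deviation $\tau(\Delta(2\rho)^d)^{1/2}\le\Delta T^{-c}$ for large $n$. There are polynomially many boxes. So with probability tending to one the noise in each of these boxes is at most $\Delta/4$ in absolute value, and also $\sup_{t\le T}|X_t|\le T-1$. All these statements are uniform on $\Theta$. We work on the intersection of the three events and consider a good block.

Suppose that $\rho_k\le\Delta^{\min(H,h_*)}/A$. Then some box of half-width $\rho_k$ contains signal at least $\Delta/4$. The path thus spends time at least $\Delta/4$ in a cube of side $2\rho_k+2\le4\Delta^H/A$, which is impossible in a good block. Hence $\rho_k>\Delta^{\min(H,h_*)}/A$.

If $H\le h_*$, a suitably centred box of half-width at least $A\Delta^H+2$ contains the whole signal $\Delta$. Hence $\rho_k\le3A\Delta^H$ for large $n$. The median satisfies the same two bounds, and we conclude by taking logarithms. \qed

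\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:transition}]
(i) For fixed $\tau$, Proposition \ref{prop:pilot} applies to every $h_*<1/d$. Since $H\le1/d$, it gives $|\min(\widetilde H_n,1/d)-H|\le2(1/d-h_*)+C_0/\log T$ with probability tending to one. Let $h_*$ increase to $1/d$.

(ii) Take $\theta,\theta'\in\Theta$ with $1/d<H<H'$. For these the integral in Proposition \ref{prop:invisible} is bounded in $T$. If $\tau$ is large, $\TV(\PP_\theta,\PP_{\theta'})\le1/2$ for all $T$, and no estimator is consistent at both points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
Apply Proposition \ref{prop:pilot} with $h_*=H_+$. With probability tending to one, $|h-H|\le C_1/\log T$, where $C_1=C_0+1$. The number of such grid points is bounded, so it suffices to treat a deterministic one. Choose $\eps_1\le\min(\eps_0,1,\inf_n\tau_n)$ such that
\[
\eps_1^{1/4}\le\sigma_-e^{-C_1}\quad\text{and}\quad\sigma_+e^{C_1}\le\eps_1^{-1/4}.
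\]
In \eqref{eq:tuning} we then have $\delta\ge1$ and $\rho\ge1$, and the condition on $a$ gives $\delta=o(T)$. After rescaling and blurring, the spot belongs to $\mathcal G$. By \eqref{eq:rescale} the noise is exactly $\eps_1$, and
\[
\nu=\sigma\delta^{H-h}\eps_1^{3/4}\in[\eps_1,\eps_1^{1/2}].
\]
Since $|\log\tau|\le C\log T$, we also have $\delta\le C\tau^{2/(1-dH)}$. So $N=T/\delta\ge c\,v_n(H)^{-2}\to\infty$, and Proposition \ref{prop:core} gives the result.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:prooflower}

\subsection{Introduction and notations}

Constants may now depend on $\theta_0$. Let $\ell=\tau^{2/(1+2H_0)}$ in case (a) and $\ell=\tau^{2/(1-dH_0)}$ in case (b). Put
\[
N=T/\ell=v_n(H_0)^{-2},\qquad u_n=c_0N^{-1/2},
\]
where $c_0>0$ is chosen last. In both cases $N\to\infty$ and $|\log\tau|\le C\log N$. In case (b) we also have $\log T\le C\log N$.

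For a measurable set $E\subset\mathbb H$, let $P^E$ be the law of the film \eqref{eq:model} with path
\[
X^E_t=\frac{\sigma_0}{c_\chi(H_0)}\int_{\mathbb H}k_{b,r}(t)\,r^{H_0-1}\,(r/\ell)^{u_n\one_E(b,r)}\,\mathcal W(db,dr).
\]
By \eqref{eq:rep}, $P^\emptyset=\PP_{\theta_0}$ and $P^{\mathbb H}=\PP_{\theta_n}$, where
\[
\theta_n=\Big(H_0+u_n,\ \sigma_0\ell^{-u_n}\frac{c_\chi(H_0+u_n)}{c_\chi(H_0)}\Big).
\]
Since $u_n\log\tau\to0$, we have $\theta_n\to\theta_0$ and $v_n(H_0+u_n)/v_n(H_0)\to1$. We go from $\emptyset$ to $\mathbb H$ in a bounded number of steps. We use the set of coarse scales $E_1=\{r\ge\ell\}$ and, in case (b), the sets
\[
E_2=\{|b|<r,\ T^{-1/H_0}\le r<\ell\},\qquad E_3=\{|b|<r<T^{-1/H_0}\}.
\]

\subsection{Key lemmas}

The first lemma treats the changes that would be hard to detect even if the path were observed.

\begin{lemma}\label{lem:coarse}
For large $n$, $\TV(P^\emptyset,P^{E_1})\le Cu_n\sqrt N$. In case (b), also $\TV(P^\emptyset,P^{E_1\cup E_2})\le Cu_n\sqrt N$.
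\end{lemma}

\begin{proof}
Write $H=H_0$. It suffices to bound the distance between the laws of one coordinate of the path at finitely many times in $[0,T]$, uniformly in these times. Equivalently, consider the vector $(\sigma_0^{-1}\int\varphi_p\,dX^E)_p$, where $(\varphi_p)$ is a finite family of step functions on $[0,T]$, orthonormal for $\|\cdot\|_H$. Write its covariance as $I+\Gamma^E$. By the Gaussian formula for $\KL$, its total variation distance to the standard Gaussian law is at most $C\|\Gamma^E\|_{\mathrm F}$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Note that $\Gamma^{E_1\cup E_2}=\Gamma^{E_1}+\Gamma^{E_2}$.

The process $X^{E_1}$ has stationary increments. Its spectral density is that of $X^\emptyset$ multiplied by $1+\beta(\lambda)$, with
\[
\beta(\lambda)=\frac{\int_\ell^\infty|\widehat\chi(r\lambda)|^2r^{2H}\big((r/\ell)^{2u_n}-1\big)dr}{\int_0^\infty|\widehat\chi(r\lambda)|^2r^{2H}dr}.
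\]
For fixed $s>0$ and large $n$, we have $y^{2u_n}-1\le Cu_ny^s$ for all $y\ge1$. Using this with $s=1$ and with $s=s_0=(1-H)/2$ gives
\[
0\le\beta(\lambda)\le Cu_n\min\big(|\ell\lambda|^{-s_0},|\ell\lambda|^{-1}\big).
\]
Apply \eqref{eq:dual} with $f(t)=e^{-i\lambda t}\zeta(t/T)$ and optimise over the span of the $\varphi_p$. This yields
\[
\sum_p|\widehat\varphi_p(\lambda)|^2\le CT^{2-2H}(1+T|\lambda|)^{2H-1}.
\]
The entries of $\Gamma^{E_1}$ are $c_H\int\beta\,\widehat\varphi_p\overline{\widehat\varphi_q}\,|\lambda|^{1-2H}d\lambda$. By Bessel's inequality,
\[
\|\Gamma^{E_1}\|_{\mathrm F}^2\le c_H\int\beta^2\sum_p|\widehat\varphi_p|^2|\lambda|^{1-2H}d\lambda\le Cu_n^2(N^{2s_0}+N)\le Cu_n^2N .
\]
The two terms come from $|\lambda|\le1/T$ and $|\lambda|>1/T$.

For $E_2$, \eqref{eq:dual} gives $\sum_p(\int\varphi_pk_{b,r}')^2\le Cr^{-2H}$. Since $\Gamma^{E_2}$ is an integral of matrices of rank one,
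\[
\|\Gamma^{E_2}\|_{\mathrm F}\le C\iint_{E_2}r^{-2}\big(1-(r/\ell)^{2u_n}\big)db\,dr\le Cu_n\log^2T\le Cu_n\sqrt N .\qedhere
\]
\end{proof}

The second lemma is the main step in case (b). It says that a block of duration comparable to $\ell$ carries a bounded amount of information on $H$, however narrow the spot is at that scale. Let $\mathcal D=\{(b,r)\in\mathbb H:[b-r,b+r]\subset[0,4]\}$.

\begin{lemma}\label{lem:tent}
Let $dH_0<1$. There are $\eta\in(0,1)$ and $C$ with the following property. Let $\mathcal C\subset\mathcal D$ and $u^\circ:\mathcal D\to[-\eta,\eta]$ be measurable, with $u^\circ=0$ on $\mathcal C$. For $|u|\le\eta$, put
\[
U^u_t=\frac{\sigma_0}{c_\chi(H_0)}\int_{\mathcal D}\chi\Big(\frac{t-b}r\Big)r^{H_0-1+u^\circ(b,r)+u\one_{\mathcal C}(b,r)}\,\mathcal W(db,dr).
\]
Let $g$ be any square integrable probability density, and let $\Pi_u$ be the law of the film with spot $g$, path $U^u$, noise $1$ and duration $4$. Then $\Hel^2(\Pi_0,\Pi_u)\le Cu^2$ for $|u|\le\eta/2$.
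\end{lemma}

\begin{proof}
Choose $\eta<H_0/2$ such that $\alpha=d(H_0+\eta)+30\eta<1$.

\emph{Step 1: chaos expansion.} Let $Z_u\ge0$ be the density of $\Pi_u$ with respect to the law of the white noise $B$. Averaging the Cameron--Martin density over the path gives
\[
Z_u=1+\sum_{p\ge1}\int_{0<t_1<\dots<t_p<4}\ \E\prod_{i=1}^pg(x_i-U^u_{t_i})\ B(dt_1,dx_1)\cdots B(dt_p,dx_p).
\]
The Fourier transform in space of the $p$-th kernel is $\prod_i\widehat g(\xi_i)\,e^{-Q_u(\xi)/2}$, where $Q_u(\xi)=\Var(\sum_i\xi_i\cdot U^u_{t_i})$. Note that $|\widehat g|\le1$. We shall prove that, for $0\le j\le3$ and $|u|\le\eta$,
\begin{equation}\label{eq:chaos}
\sum_{p\ge1}\int_{0<t_1<\dots<t_p<4}\int_{\R^{pd}}\big|\partial_u^je^{-Q_u(\xi)/2}\big|^2d\xi\,dt\le C .
\end{equation}
Set $t_0=0$, $t_{p+1}=4$, $\delta_i=t_{i+1}-t_i$ for $0\le i\le p$, and $\delta=\min_i\delta_i\le2$.

\emph{Step 2: the determinant.} Let $\Sigma_u$ be the covariance matrix of one coordinate of $(U^u_{t_i})_{1\le i\le p}$. Let $\delta_{i_*}$ be the largest gap, and list the times in the order $t_1,\dots,t_{i_*},t_p,t_{p-1},\dots,t_{i_*+1}$. Put $s_i=\delta_{i-1}$ if $i\le i_*$ and $s_i=\delta_i$ otherwise. Then $s_i\le2$, and the interval $(t_i-s_i,t_i+s_i)$ lies in $[0,4]$ and contains no time listed before $t_i$. So the region $\{|b-t_i|<r<s_i/2\}$ lies in $\mathcal D$ and does not contribute to the path at those times. It contributes at least $cs_i^{2H_0+2\eta}$ to the variance at $t_i$. The determinant is the product of the successive conditional variances, and $\delta_{i_*}\le4$, so
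\begin{equation}\label{eq:det}
\det\Sigma_u\ge c^p\prod_{i=0}^p\delta_i^{2H_0+2\eta}.
\end{equation}

\emph{Step 3: the derivatives.} The form $Q_u(\xi)$ is the integral of a non-negative function over $\mathcal D$, and $\partial_u^j$ multiplies the integrand by $(2\log r)^j\one_{\mathcal C}$. Let $1\le j\le3$. The scales $r\ge\delta/2$ contribute at most $C\delta^{-\eta}Q_u$ to $|\partial_u^jQ_u|$. For $r<\delta/2$, at most one of the numbers $\chi((t_i-b)/r)$ is non-zero. These scales therefore contribute at most $C\delta^{2H_0-3\eta}\sum_i|\xi_i|^2$ to $|\partial_u^jQ_u|$, and at least $c\delta^{2H_0+2\eta}\sum_i|\xi_i|^2$ to $Q_u$. Hence $|\partial^j_uQ_u|\le C\delta^{-5\eta}Q_u$, with $C$ independent of $p$. It follows that
\[
\big|\partial_u^je^{-Q_u/2}\big|^2\le C\delta^{-30\eta}e^{-Q_u/2},\qquad0\le j\le3 .
\]
Now $\int e^{-Q_u/2}d\xi=(2\pi)^{pd/2}(\det\Sigma_u)^{-d/2}$ and $\delta^{-30\eta}\le C^p\prod_i\delta_i^{-30\eta}$. By \eqref{eq:det} and Dirichlet's integral, the $p$-th term of \eqref{eq:chaos} is at most
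\[
C^p\int_{0<t_1<\dots<t_p<4}\prod_{i=0}^p\delta_i^{-\alpha}\,dt\le\frac{C^p}{\Gamma((p+1)(1-\alpha))}.
\]
This is summable, which proves \eqref{eq:chaos}.

\emph{Step 4: the square root.} By \eqref{eq:chaos} and the It\^o isometry, $u\mapsto Z_u$ is continuous in $L^2$ and has three weak derivatives, with $\E\int_{-\eta}^\eta\sum_{j\le3}|\partial^j_uZ_u|^2du\le C$. By the Sobolev embedding it has a non-negative version of class $C^2$, and $\E\|Z\|_{C^2[-\eta,\eta]}\le C$.

We finish with Glaeser's inequality \cite{Gl}, which avoids any estimate of negative moments of $Z_u$. Let $z\ge0$ be of class $C^2$ on $[-\eta,\eta]$, with norm $A>0$, and let $|u|\le\eta/2$. Taylor's formula gives $0\le z(u)-s|z'(u)|+As^2/2$ for $0\le s\le\eta/2$. Taking $s=\eta|z'(u)|/(2A)$ yields $z'(u)^2\le4Az(u)/\eta$. So $\sqrt z$ is Lipschitz on $[-\eta/2,\eta/2]$ with constant $(A/\eta)^{1/2}$. Therefore
\[
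\Hel^2(\Pi_0,\Pi_u)=\E\big(\sqrt{Z_u}-\sqrt{Z_0}\big)^2\le\eta^{-1}u^2\,\E\|Z\|_{C^2}\le Cu^2 .\qedhere
\]
\end{proof}

\subsection{Conclusion}

\emph{Case (a).} By \eqref{eq:kernel},
\[
\E|X^{\mathbb H}_t-X^{E_1}_t|^2\le C\int_0^\ell r^{2H_0-1}\big(1-(r/\ell)^{u_n}\big)^2dr\le Cu_n^2\ell^{2H_0}.
\]
By \eqref{eq:KL} and the joint convexity of $\KL$, we get $\KL(P^{E_1},P^{\mathbb H})\le Cu_n^2T\ell^{2H_0}\tau^{-2}=Cu_n^2N$. With Lemma \ref{lem:coarse}, this gives $\TV(\PP_{\theta_0},\PP_{\theta_n})\le Cc_0$.

\emph{Case (b).} Lemma \ref{lem:coarse} takes us from $\emptyset$ to $E_1\cup E_2$. Adding $E_3$ changes the path by at most $CT^{-2}$ in mean square, by \eqref{eq:kernel}. By \eqref{eq:KL}, the divergence of this step is at most $C/T$.

The region $\{b\le-r\}$ does not affect the path at non-negative times. What remains is $\{b\ge r,\ r<\ell\}$, which is the disjoint union of the cells
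\[
\mathcal C_k=\{r<\ell,\ 2k\ell\le b-r<2(k+1)\ell\},\qquad k\ge0 .
\]
Only the cells with $2k\ell<T$ matter, and there are at most $N$ of them. Let $I_k=[2k\ell,2k\ell+4\ell]$ and $\mathcal D_k=\{(b,r):[b-r,b+r]\subset I_k\}$. Then $\mathcal C_k\subset\mathcal D_k$. On $\mathcal D_k$ we have $k_{b,r}(t)=\chi((t-b)/r)$, which vanishes outside $I_k$. We extend the film so that it covers these intervals, which can only increase distances.

We add first all the cells with $k$ even, and then all those with $k$ odd. In either step the intervals $I_k$ involved have disjoint interiors. Reveal the part $f$ of the path generated by $\mathcal W$ outside the corresponding sets $\mathcal D_k$. It has the same law before and after the step, and is independent of the rest. Given $f$, translate the image at time $t$ by $-f_t$; this preserves the law of the white noise. The restrictions of the translated film to the $I_k$ are independent, and the remaining part of the film is independent of them and unaffected by the step.

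Shift $I_k$ to the origin and rescale with $\delta=\ell$ and $\rho=\ell^{H_0}$. By \eqref{eq:rescale} the noise becomes $\tau\ell^{-(1-dH_0)/2}=1$. The laws before and after the step are then $\Pi_0$ and $\Pi_{u_n}$ of Lemma \ref{lem:tent}, for some $u^\circ$ with values in $\{0,u_n\}$. The squared Hellinger distance is subadditive over products, so each of the two steps costs at most $Cu_n\sqrt N$ in total variation. Altogether $\TV(\PP_{\theta_0},\PP_{\theta_n})\le Cc_0+o(1)$.

In both cases, choose $c_0$ so that $\TV(\PP_{\theta_0},\PP_{\theta_n})\le1/2$ for large $n$. Any estimator then satisfies
\[
\PP_{\theta_0}\big(|\widehat H-H_0|\ge u_n/2\big)+\PP_{\theta_n}\big(|\widehat H-H_0-u_n|\ge u_n/2\big)\ge1/2 .
\]
Since $u_n=c_0v_n(H_0)$ and $v_n(H_0+u_n)/v_n(H_0)\to1$, the theorem holds with $c=c_0/3$. \qed

\end{document}
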